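\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\FDM}{\mathrm{FDM}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Water-filling and the prisoner's dilemma under arbitrary coding in weakly coupled Gaussian interference games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the prisoner's dilemma of iterative water-filling belongs to the interference channel itself, or only to modems that use Gaussian codebooks and treat crosstalk as noise. We let $N$ rate maximizing links on a frequency selective Gaussian channel use arbitrary encoders and decoders. The channel is assumed to be weakly coupled. For one tone, or for two links, it suffices that the signal to interference plus noise ratio (SINR) at a water-filling equilibrium be at least 5 on every tone. We prove that every Nash equilibrium then transmits the water-filling spectra. If, in addition, no link causes an interference to noise ratio (INR) above its own SINR on any tone, the Nash region is exactly one point, the vector of water-filling rates. For two links this condition is also necessary. In the symmetric two band game, at high SNR with $\kappa=\INR/\SINR$ fixed, the advantage of frequency division over the best equilibrium tends to $1-|\log_2\kappa|$ bits per user. In this limit no choice of codes removes the dilemma for $1/2<\kappa<2$. We also give weakly coupled channels on which frequency division improves every user, over every equilibrium, by a factor of order $\log N$.
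\end{abstract}

\section{Introduction}
Digital subscriber lines that share a binder disturb each other through crosstalk, and often no single party controls all of them. The standard distributed method for choosing their spectra is iterative water-filling (IWF) \cite{yu}, whose fixed points are the Nash equilibria of a game between the modems. Laufer, Leshem and Messer \cite{llm} showed that this game contains a prisoner's dilemma. On a symmetric channel with two bands and enough crosstalk, both users prefer frequency division multiplexing (FDM) to the equilibrium, yet each gains by leaving it. This loss is the reason for cooperative schemes such as dynamic FDM \cite{llm}, punishment in repeated games \cite{ept} and bargaining \cite{lz}.

In all these works a player chooses only a spectrum. Its codebook is Gaussian and its receiver treats crosstalk as noise. A selfish modem has no reason to accept either restriction, and it has been noted that other codes may give other equilibria \cite[footnote 4]{spb}. Berry and Tse \cite{bt} removed both restrictions. For the two user linear deterministic channel they found all equilibrium rates and showed that one of the equilibria is always efficient. For the flat two user Gaussian channel they found the equilibrium rates to within one bit/s/Hz. This suggests that the dilemma might disappear with better codes. Their approximation cannot decide the matter where the dilemma begins, because there the loss is smaller than one bit/s/Hz.

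We decide it for \emph{weakly coupled} channels (Definition \ref{def:weak}). This assumption limits the crosstalk relative to the signal, and allows it to be far above the noise. For weakly coupled channels and arbitrary codes we prove the following.
\begin{itemize}
\item For any number of links and tones, every equilibrium transmits the water-filling spectra. If on each tone the INR that a link causes at any other receiver is at most its own SINR, every equilibrium also has exactly the water-filling rates (Theorem \ref{thm:main}).
\item For two links this threshold is sharp. As soon as it is crossed on one tone, a better equilibrium exists (Theorem \ref{thm:two}).
\item In the symmetric game of \cite{llm} with crosstalk $h\le1/6$, the dilemma begins at $\INR/\SINR=1/2$, while coding has no effect until $\INR/\SINR=1$. At high SNR, FDM beats every equilibrium for each fixed value of this ratio between $1/2$ and $2$ (Section \ref{sec:pd}). So the exact efficiency found in the deterministic model fails for Gaussian channels.
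\item On explicit channels with two groups of links, the loss of every user grows without bound with the size of the groups (Theorem \ref{thm:groups}).
\end{itemize}

On a flat channel where treating interference as noise achieves the sum capacity \cite{skc,mk,av,tj}, the equilibrium rates are unique for a simple reason: each link can secure its water-filling rate alone. On the symmetric channel those results need a crosstalk gain of order $\mathrm{SNR}^{-2/3}$ or less. Our threshold is of order $\mathrm{SNR}^{-1/2}$, and it covers channels where the water-filling rates are strictly inside the capacity region, so it cannot follow from a capacity bound. Its high SNR form appears in the deterministic results of \cite{bt} and in the condition of Geng et al.\ \cite{geng} for approximate optimality of treating interference as noise.

The proof uses Talagrand's inequality to replace a coded signal by a Gaussian one. This technique was brought to the interference channel by Polyanskiy and Wu \cite{pw}, in a setting where one user operates at its interference free capacity and is therefore known to be nearly Gaussian. Here no signal is known to be Gaussian in advance. The new step is that best responses contract the Wasserstein distance between suitably smoothed inputs and the Gaussian water-filling inputs.

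Section \ref{sec:game} defines the game. Section \ref{sec:main} proves the main theorem and Section \ref{sec:two} its sharpness. Section \ref{sec:pd} treats the symmetric game, and Section \ref{sec:nf} treats near-far channels and groups of users. Two appendices contain the proofs of the auxiliary claims.

\section{The Gaussian interference game with arbitrary codes}
\label{sec:game}
There are $N$ links and $K$ tones. The direct gains are nonzero, and after dividing by them receiver $i$ observes
\begin{equation}
Y_i=X_i+V_i+Z_i,\qquad V_i(k)=\sum_{j\ne i}g_{ij}(k)X_j(k).
\end{equation}
The noise $Z_i(k)$ is circular complex Gaussian with variance $\nu_i(k)>0$, independent over time and tones. Link $i$ has total average power at most $P_i>0$. We write $a_{ij}=|g_{ij}|^2$. A \emph{spectrum} is a nonnegative function of $k$, and operations and inequalities between spectra are taken tone by tone. Logarithms are natural unless marked. All results hold for real channels with the rates halved.

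Given spectra $p_1,\ldots,p_N$, the crosstalk, the noise floor and the total received spectrum of link $i$ are
\[
Q_i=\sum_{j\ne i}a_{ij}p_j,\qquad F_i=\nu_i+Q_i,\qquad S_i=p_i+F_i .
\]
The spectra form a \emph{water-filling equilibrium} if $p_i=(\mu_i-F_i)^+$ and $\sum_kp_i=P_i$ for some water levels $\mu_i$. One always exists \cite{llm,spb}. We fix one, and note that $S_i=\max(\mu_i,F_i)$. Put
\[
\SINR_i=\frac{p_i}{F_i},\qquad \INR_{ij}=\frac{a_{ij}p_j}{\nu_i},\qquad R_i^{\WF}=\sum_k\log(1+\SINR_i).
\]

We now enlarge the strategy sets as in \cite{bt}. A strategy consists of a block length, a number of uniform information bits per block, and any encoder and decoder that meet the power constraint. The two ends of a link may share private randomness, which is drawn afresh for each block. Error probability means average bit error probability.

\begin{definition}
A profile of strategies is an $(\epsilon,\eta)$-equilibrium if every link has error probability at most $\epsilon$, and no link can raise its rate by more than $\eta$ through a change of its own strategy that keeps its error probability at most $\epsilon$. The \emph{Nash region} $\cN$ is the set of limits of rate vectors of $(\epsilon,\eta)$-equilibria as $\epsilon,\eta\downarrow0$.
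\end{definition}

This follows \cite{bt}, except that we let the rates vary along the sequence. Statements about ``every equilibrium'' refer to this limit.

A block of $n$ symbols is a random vector $A\in\mathbb{C}^{K\times n}$ of finite energy. Its spectrum is $e_A(k)=\frac1n\E\|A(k)\|^2$. We denote by $G_s$ a block of independent circular Gaussian entries with spectrum $s$, always independent of the other terms in a sum. Let $\bar D=D/n$ be the normalized divergence, and for $s>0$ let $J_s(A)=\frac1nI(A;A+G_s)$. By data processing $J_s$ is nonincreasing in $s$. Writing out the differential entropies gives
\begin{equation}
\label{eq:split}
\tfrac1nI(X_i;Y_i)=J_{\nu_i}(X_i+V_i)-J_{\nu_i}(V_i)
\end{equation}
and, for all spectra $s,m>0$,
\begin{equation}
\label{eq:id}
J_s(A)+\bar D(A+G_s\|G_m)=\sum_k\Big[\log\frac ms+\frac{e_A+s}{m}-1\Big].
\end{equation}
In particular $J_s(A)\le\sum_k\log(1+e_A/s)$.

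Independent blocks $X_1,\ldots,X_N$ that meet the power constraints are \emph{$\delta$-stable} if no link can raise (\ref{eq:split}) by more than $\delta$ by changing the law of its own block within its power constraint. A \emph{stable sequence} is a sequence of $\delta$-stable profiles with $\delta\to0$. The block length may vary along the sequence, and we suppress the sequence index.

\begin{claim}
\label{cl:op}
The transmitted blocks of $(\epsilon,\eta)$-equilibria with $\epsilon,\eta\to0$ form a stable sequence. Moreover, $R\in\cN$ if and only if $\frac1nI(X_i;Y_i)\to R_i$ for all $i$ along some stable sequence.
\end{claim}

The proof is standard and is given in Appendix A. We next make our assumption on the channel precise.

\begin{definition}
\label{def:weak}
Let $\chi_{ij}=\max_ka_{ij}S_j/S_i$ for $i\ne j$, and $\chi_{ii}=0$. The game is \emph{weakly coupled} if there are spectra $s_i\ge\nu_i$ such that
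\begin{equation}
\label{eq:t}
t_i:=\sum_{j\ne i}a_{ij}(Q_j+s_j)\quad\text{satisfies}\quad t_i\le s_i\quad\text{and}\quad t_i<p_i+\nu_i,
\end{equation}
and such that the matrix
\[
B_{ij}=(1+\sqrt{b_i})^2\chi_{ij},\qquad b_i=\max_k\frac{S_i}{p_i+\nu_i-t_i},
\]
has spectral radius less than one.
\end{definition}

\begin{claim}
\label{cl:weak}
Each of the following implies weak coupling:
\begin{itemize}
\item[(a)] $\sum_j\chi_{ij}\le1/6$ for every $i$.
\item[(b)] $K=1$ or $N=2$, and $\SINR_i\ge5$ for every link on every tone.
\end{itemize}
\end{claim}
\begin{IEEEproof}
(a) Take $s_i=p_i+\nu_i$. Then $Q_i\le t_i=\sum_ja_{ij}S_j\le S_i/6$, so $p_i+\nu_i-t_i=S_i-Q_i-t_i\ge2S_i/3$. Thus (\ref{eq:t}) holds, and the row sums of $B$ are at most $(1+\sqrt{3/2})^2/6<0.83$.

(b) Take $s_i=p_i/4-Q_i$. Then $t_i=Q_i/4$ and $s_i\ge(5\nu_i+Q_i)/4\ge\max(\nu_i,t_i)$. Since $Q_i\le S_i/6$, we have $p_i+\nu_i-t_i\ge19S_i/24$. Since $S_j\le6p_j/5$, we have $\sum_ja_{ij}S_j/S_i\le1/5$ on every tone. For $K=1$ or $N=2$ this gives $\sum_j\chi_{ij}\le1/5$. The row sums of $B$ are then at most $(1+\sqrt{24/19})^2/5<0.91$.
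\end{IEEEproof}

When all tones are in use, (a) is the weighted diagonal dominance condition that gives uniqueness among Gaussian strategies \cite{lp,spb}, with the water levels as weights and $1/6$ in place of $1$.

\section{Equilibria of weakly coupled games}
\label{sec:main}
Define a map on $N$-tuples of spectra by
\begin{equation}
\Phi(r)_i(k)=\max\Big\{\nu_i(k),\ \max_{j\ne i:\ p_j(k)>0}a_{ij}(k)\big(Q_j(k)+r_j(k)\big)\Big\}.
\end{equation}
If $|r_j-r'_j|\le x_jS_j$ for some numbers $x_j$, then $|\Phi(r)_i-\Phi(r')_i|\le(\chi x)_iS_i$. Under weak coupling the matrix $\chi\le B$ has spectral radius less than one. Hence $\Phi$ has a unique fixed point $\sigma$, and its iterates converge to $\sigma$ from any starting point.

\begin{theorem}
\label{thm:main}
Assume that the game is weakly coupled.
\begin{itemize}
\item[(a)] Along every sequence of $(\epsilon,\eta)$-equilibria with $\epsilon,\eta\to0$, the transmit spectrum of each link $i$ converges to $p_i$.
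\item[(b)] $R^{\WF}\in\cN$, and every $R\in\cN$ satisfies
\begin{equation}
\label{eq:box}
R_i^{\WF}\le R_i\le R_i^{\WF}+\sum_k\log\frac{1+Q_i/\nu_i}{1+Q_i/\sigma_i}.
\end{equation}
\item[(c)] If
\begin{equation}
\label{eq:thr}
\INR_{ij}(k)\le\SINR_j(k)\quad\text{for all $i\ne j$ and all $k$},
\end{equation}
then $\cN=\{R^{\WF}\}$.
\end{itemize}
\end{theorem}

An equilibrium input need not be Gaussian, since it may be uniform on a finite codebook. We shall show that it becomes Gaussian when enough noise is added, and then find how little noise is enough.

\subsection{Signals that are Gaussian after smoothing}
For a spectrum $m>0$ let
\[
d_m(A,A')^2=\inf\ \frac1n\sum_k\frac{\E\|A(k)-A'(k)\|^2}{m(k)},
\]
where the infimum is over all couplings. This is a Wasserstein metric on the laws of blocks \cite{villani}. We use four facts about it.
\begin{itemize}
\item[(T1)] Adding the same independent block to $A$ and $A'$ does not increase $d_m$.
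\item[(T2)] For sums of independent zero mean blocks, $d_m(\sum_jA_j,\sum_jA'_j)^2\le\sum_jd_m(A_j,A'_j)^2$.
\item[(T3)] $d_m(A,G_m)^2\le\bar D(A\|G_m)$.
\item[(T4)] $\bar D(A+G_m\|A'+G_m)\le d_m(A,A')^2$.
\end{itemize}
Fact (T1) is immediate. For (T2), couple the pairs independently, so that the cross terms vanish. Fact (T3) is Talagrand's inequality $W_2^2\le2D$ for the standard real Gaussian measure \cite{tal}, after rescaling each real coordinate to variance $m(k)/2$. Fact (T4) is an equality for deterministic $A,A'$, and follows in general from joint convexity of the divergence.

For sequences of blocks, write $A\approx A'$ if $d_m(A,A')\to0$. This does not depend on $m$.

\begin{definition}
A sequence of blocks $A$ is \emph{$(q,s)$-Gaussian} if $A+G_s\approx G_{q+s}$.
\end{definition}

\begin{claim}
\label{cl:calc}
Let $A$ be $(q,s)$-Gaussian.
\begin{itemize}
\item[(i)] $A$ is $(q,s')$-Gaussian for every $s'\ge s$. For any gains $g(k)$, the sequence $gA$ is $(|g|^2q,|g|^2s)$-Gaussian.
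\item[(ii)] $e_A\to q$, and $s$ may be replaced by zero on the tones where $q=0$.
\item[(iii)] Let $A'$ be independent of $A$. Then $A+A'$ is $(q+q',s)$-Gaussian if and only if $A'$ is $(q',q+s)$-Gaussian.
\item[(iv)] If $s>0$, then $J_s(A)\to\sum_k\log(1+q/s)$.
\end{itemize}
\end{claim}

The proof is in Appendix B. Water-filling enters through one observation. Since $S_i\ge\mu_i$, with equality where $p_i>0$, every admissible input $X$ of link $i$ satisfies
\begin{equation}
\label{eq:wf}
\sum_k\frac{e_X}{S_i}\le\frac{P_i}{\mu_i}=\sum_k\frac{p_i}{S_i}.
\end{equation}
Its first consequence is a way to recognize equilibria, which is a version of the saturation argument of \cite{bt}.

\begin{claim}
\label{cl:sat}
Let $X_1,\ldots,X_N$ be sequences of independent zero mean blocks with $e_{X_i}\le p_i$. If $X_i+V_i$ is $(p_i+Q_i,\nu_i)$-Gaussian for every $i$, then the sequence is stable and
\begin{equation}
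\label{eq:rate}
\tfrac1nI(X_i;Y_i)=\sum_k\log\frac{S_i}{\nu_i}-J_{\nu_i}(V_i)+o(1).
\end{equation}
\end{claim}
\begin{IEEEproof}
Let $X$ be any admissible input of link $i$. Then $e_{X+V_i}\le e_X+Q_i$. By (\ref{eq:id}) with $s=\nu_i$ and $m=S_i$, and by (\ref{eq:wf}), we get $J_{\nu_i}(X+V_i)\le\sum_k\log(S_i/\nu_i)$. By Claim \ref{cl:calc}(iv), $X_i$ attains this bound in the limit. Now use (\ref{eq:split}).
\end{IEEEproof}

Taking $X_i=G_{p_i}$ shows that $R^{\WF}\in\cN$.

\subsection{Best responses contract}
Consider any stable sequence. Subtracting the means changes no mutual information and does not increase any power, so we assume that $\E X_i=0$. Let $s_i,t_i,b_i$ be as in Definition \ref{def:weak}.

\begin{claim}
\label{cl:contract}
Under weak coupling, for every $i$, the input $X_i$ is $(p_i,Q_i+s_i)$-Gaussian, the crosstalk $V_i$ is $(Q_i,s_i)$-Gaussian, and $X_i+V_i$ is $(p_i+Q_i,\nu_i)$-Gaussian.
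\end{claim}
\begin{IEEEproof}
For a $\delta$-stable profile define
\[
w_i=d_{S_i}(X_i+G_{Q_i+s_i},\,G_{p_i+Q_i+s_i}),\qquad v_i=d_{S_i}(V_i+G_{t_i},\,G_{Q_i+t_i}).
\]

\emph{Step 1: from the other inputs to the crosstalk.} By the definition of $t_i$ we have, in law,
\[
V_i+G_{t_i}=\sum_{j\ne i}g_{ij}(X_j+G_{Q_j+s_j}),\qquad G_{Q_i+t_i}=\sum_{j\ne i}g_{ij}G_{p_j+Q_j+s_j}.
\]
Also $a_{ij}/S_i\le\chi_{ij}/S_j$ on every tone. Hence (T2) gives
\begin{equation}
\label{eq:s1}
v_i^2\le\sum_j\chi_{ij}w_j^2 .
\end{equation}

\emph{Step 2: from the crosstalk to the output.} Let $m_i=p_i+\nu_i-t_i>0$. If link $i$ switched to the input $G_{p_i}$, its output $Y_i'$ would have the law of $V_i+G_{t_i}+G_{m_i}$. Since $Q_i+t_i+m_i=S_i$, fact (T4) gives
\[
\bar D(Y_i'\|G_{S_i})\le d_{m_i}(V_i+G_{t_i},G_{Q_i+t_i})^2\le b_iv_i^2 .
\]
Apply (\ref{eq:id}), with $s=\nu_i$ and $m=S_i$, to $X_i+V_i$ and to $G_{p_i}+V_i$. By (\ref{eq:wf}) the right hand side is no larger in the first case than in the second. Therefore
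\[
J_{\nu_i}(X_i+V_i)+\bar D(Y_i\|G_{S_i})\le J_{\nu_i}(G_{p_i}+V_i)+\bar D(Y'_i\|G_{S_i}).
\]
Stability says that $J_{\nu_i}(G_{p_i}+V_i)\le J_{\nu_i}(X_i+V_i)+\delta$. With (T3) we obtain
\begin{equation}
\label{eq:s2}
d_{S_i}(Y_i,G_{S_i})^2\le\bar D(Y_i\|G_{S_i})\le b_iv_i^2+\delta .
\end{equation}

\emph{Step 3: from the output back to the input.} Compare both arguments of $w_i$ with $X_i+V_i+G_{s_i}$. Adding $X_i+G_{s_i-t_i}$ to both arguments of $v_i$ gives, by (T1),
\[
d_{S_i}(X_i+G_{Q_i+s_i},\,X_i+V_i+G_{s_i})\le v_i .
\]
Adding $G_{s_i-\nu_i}$ to $Y_i$ and to $G_{S_i}$ gives
\[
d_{S_i}(X_i+V_i+G_{s_i},\,G_{p_i+Q_i+s_i})\le d_{S_i}(Y_i,G_{S_i}).
\]
The triangle inequality and (\ref{eq:s2}) now yield
\begin{equation}
\label{eq:s3}
w_i\le(1+\sqrt{b_i})\,v_i+\sqrt\delta .
\end{equation}

\emph{Step 4: closing the loop.} The power constraints bound $w_i$ uniformly in $n$, so $x_i=\limsup w_i^2$ is finite. By (\ref{eq:s1}) and (\ref{eq:s3}), $x\le Bx$. Since $B$ is nonnegative, $x\le B^\ell x$ for every $\ell$. Its spectral radius is less than one, so $x=0$. Then $v_i\to0$ by (\ref{eq:s1}), and $Y_i\approx G_{S_i}$ by (\ref{eq:s2}). As $t_i\le s_i$, these three limits give the three assertions.
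\end{IEEEproof}

By Claim \ref{cl:calc}(ii) the spectra of the centered inputs converge to $p_i$. Their total power thus tends to $P_i$, so the power of the subtracted means tends to zero. With Claim \ref{cl:op} this proves part (a) of the theorem.

\subsection{Reducing the smoothing noise}
In Step 1 each interferer needed its own share of the smoothing noise. Now that the distances vanish, the same noise can serve all of them.

Suppose that $V_j$ is $(Q_j,r_j)$-Gaussian for every $j$, where $r_j\ge\nu_j$. By Claim \ref{cl:contract} and Claim \ref{cl:calc}(i), $X_j+V_j$ is $(p_j+Q_j,r_j)$-Gaussian. By Claim \ref{cl:calc}(iii), $X_j$ is therefore $(p_j,Q_j+r_j)$-Gaussian. By parts (ii) and (i), $g_{ij}X_j$ is $(a_{ij}p_j,\Phi(r)_i)$-Gaussian for every $i\ne j$. Adding these terms one at a time, using parts (i) and (iii), shows that $V_i$ is $(Q_i,\Phi(r)_i)$-Gaussian.

Claim \ref{cl:contract} starts this induction at $r=s$. So $V_i$ is $(Q_i,r_i)$-Gaussian for every iterate $r=\Phi^\ell(s)$, and
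\[
J_{\nu_i}(V_i)\ge J_{r_i}(V_i)\to\sum_k\log(1+Q_i/r_i).
\]
Let $\ell\to\infty$, so that $r\to\sigma$. Using $e_{V_i}\to Q_i$ for the upper bound, we get
\[
\sum_k\log\Big(1+\frac{Q_i}{\sigma_i}\Big)\le\liminf J_{\nu_i}(V_i)\le\limsup J_{\nu_i}(V_i)\le\sum_k\log\Big(1+\frac{Q_i}{\nu_i}\Big).
\]
By Claims \ref{cl:contract} and \ref{cl:calc}(iv),
\[
J_{\nu_i}(X_i+V_i)\to\sum_k\log\frac{S_i}{\nu_i}=R_i^{\WF}+\sum_k\log\Big(1+\frac{Q_i}{\nu_i}\Big).
\]
Substitution in (\ref{eq:split}) proves (\ref{eq:box}).

Finally, (\ref{eq:thr}) says that $a_{ij}F_j\le\nu_i$ wherever $p_j>0$. This means that $\Phi(\nu)=\nu$, so $\sigma=\nu$ and the two bounds in (\ref{eq:box}) coincide. Theorem \ref{thm:main} is proved.

\section{The exact threshold for two users}
\label{sec:two}
When (\ref{eq:thr}) fails for two users, one of them can signal on some tone at a rate that the other is able to decode and remove. We show that this can happen at an equilibrium. For $\{i,j\}=\{1,2\}$ put
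\[
\Delta_i=\sum_k\Big[\log\frac{1+\INR_{ij}}{1+\SINR_j}\Big]^+ .
\]

\begin{theorem}
\label{thm:two}
Let $N=2$ and let the game be weakly coupled. Then $\cN$ contains the segment
\begin{equation}
\label{eq:seg}
[R_1^{\WF},R_1^{\WF}+\Delta_1]\times\{R_2^{\WF}\}
\end{equation}
and the corresponding segment for user 2. Hence $\cN$ is a single point if and only if (\ref{eq:thr}) holds. If $a_{21}\max(F_1,a_{12}S_2)\le\nu_2$ on every tone with $p_1>0$, then $\cN$ equals the segment (\ref{eq:seg}).
\end{theorem}

We use the known fact that the output of a good code is nearly Gaussian \cite{sv}, in the following form.

\begin{claim}
\label{cl:code}
On a single tone, for all $q,\rho>0$ there is a zero mean $(q,\rho)$-Gaussian sequence $U$, indexed by $n\to\infty$, such that $e_U\le q$ and
\[
J_s(U)\to\log\Big(1+\frac q{\max(s,\rho)}\Big)\quad\text{for every }s>0 .
\]
\end{claim}
\begin{IEEEproof}
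Let $U$ be uniform on a capacity achieving code for power $q$ and noise variance $\rho$, with its mean subtracted. By Fano's inequality both $H(U)/n$ and $J_\rho(U)$ tend to $\log(1+q/\rho)$. Then (\ref{eq:id}) gives $\bar D(U+G_\rho\|G_{q+\rho})\to0$, and (T3) shows that $U$ is $(q,\rho)$-Gaussian. For $s\ge\rho$ use Claim \ref{cl:calc}(i),(iv). For $s<\rho$ use $J_\rho(U)\le J_s(U)\le H(U)/n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
Fix $0<\theta\le1$. Let $X_1=G_{p_1}$. On each tone with $p_2>0$, let $X_2$ be an independent code from Claim \ref{cl:code} with $q=p_2$ and $\rho=\theta F_2$. On the other tones let $X_2=0$. Then $X_2$ is $(p_2,F_2)$-Gaussian.

Receiver 2 sees $X_2+G_{F_2}\approx G_{S_2}$. Receiver 1 sees $V_1+G_{p_1+\nu_1}\approx G_{S_1}$, because $a_{12}F_2\le t_1<p_1+\nu_1$. So Claim \ref{cl:sat} applies. The crosstalk $V_2$ is Gaussian, which gives $R_2=R_2^{\WF}$. By Claim \ref{cl:code},
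\[
J_{\nu_1}(V_1)\to\sum_k\log\big(1+\min(\INR_{12},\SINR_2/\theta)\big),
\]
and (\ref{eq:rate}) gives
\[
R_1=R_1^{\WF}+\sum_k\Big[\log\frac{1+\INR_{12}}{1+\SINR_2/\theta}\Big]^+ .
\]
The sum is continuous in $\theta$, vanishes for small $\theta$, and equals $\Delta_1$ at $\theta=1$. This gives (\ref{eq:seg}), and the other segment follows by symmetry. Condition (\ref{eq:thr}) is the same as $\Delta_1=\Delta_2=0$, so the equivalence follows from Theorem \ref{thm:main}(c).

Under the last hypothesis, direct substitution shows that the fixed point of $\Phi$ has $\sigma_2=\nu_2$, with $\sigma_1=\max(\nu_1,a_{12}F_2)$ where $p_2>0$ and $\sigma_1=\nu_1$ elsewhere. Then (\ref{eq:box}) reduces to (\ref{eq:seg}).
\end{IEEEproof}

\section{The prisoner's dilemma in the symmetric two band game}
\label{sec:pd}
Consider the game of \cite[Sec.~III]{llm}, with two users, two bands, unit noise and $a_{12}=a_{21}=h$ on both bands. Each user has total power $2p$, which is the SNR of \cite{llm}. Water-filling puts power $p$ on each band. The rates of each user under water-filling and under FDM are
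\[
L=2\log\Big(1+\frac p{1+hp}\Big),\qquad R^{\FDM}=\log(1+2p).
\]
The relevant parameter is
\[
\kappa=\frac{\INR}{\SINR}=h(1+hp).
\]

\begin{theorem}
\label{thm:sym}
Let $0<h\le1/6$ and $p>0$. There are three cases.
\begin{itemize}
\item[(A)] If $\kappa\le1/2$, then $\cN=\{(L,L)\}$ and $R^{\FDM}\le L$.
\item[(B)] If $1/2<\kappa\le1$, then $\cN=\{(L,L)\}$ and $R^{\FDM}>L$.
\item[(C)] If $\kappa>1$, then $\cN\subseteq[L,L+2\log\kappa]^2$, and $\cN$ contains the point
\begin{equation}
\label{eq:inner}
R_1=R_2=L+2\log\frac{\kappa}{1+h(\kappa-1)} .
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Here $\chi_{12}=\chi_{21}=h$, so the game is weakly coupled by Claim \ref{cl:weak}(a). Put $F=1+hp$ and $S=F+p$. The inequality $R^{\FDM}>L$ reads $(1+2p)F^2>(F+p)^2$. This simplifies to $2F(F-1)>p$, that is, $\kappa>1/2$. Cases (A) and (B) now follow from Theorem \ref{thm:main}(c).

Let $\kappa>1$. The equation $\sigma=\max(1,h(hp+\sigma))$ gives $\sigma=h^2p/(1-h)$. Thus $1+hp/\sigma=1/h$, and each band contributes $\log\kappa$ to the sum in (\ref{eq:box}).

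To reach (\ref{eq:inner}) we superpose a code and a Gaussian layer, in the manner of \cite{hk,bt}. Put $u=\kappa-1$, which lies in $(0,p)$, and $\rho=1+u+hp$. Then $h\rho=1+u+hu$. On each band, independently, let $X_i=U_i+G_u$, where $U_i$ is the code of Claim \ref{cl:code} with parameters $(p-u,\rho)$. On one band,
\[
X_1+V_1=G_{u+hu}+g_{12}U_2+U_1 .
\]
The first term is $(u+hu,1)$-Gaussian and the second is $(h(p-u),1+u+hu)$-Gaussian. By Claim \ref{cl:calc}(iii) their sum is $(u+hp,1)$-Gaussian. Since $U_1$ is $(p-u,1+u+hp)$-Gaussian, the total is $(p+hp,1)$-Gaussian. The same holds at receiver 2, so Claim \ref{cl:sat} applies.

By the chain rule, and since $(1+hu)/h\le\rho$, on each band
\[
J_1(V_1)=\log(1+hu)+J_{(1+hu)/h}(U_2)\to\log(1+hu)+\log\frac S\rho .
\]
By (\ref{eq:rate}) each user obtains $2\log(\rho/(1+hu))$. Since $\rho=\kappa+hp=\kappa S/F$, this is (\ref{eq:inner}).
\end{IEEEproof}

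The boundary $\kappa=1/2$ is the curve $h_{\lim1}$ of \cite{llm}. In case (B) the dilemma found there is unchanged by arbitrary coding. For example, $h=10^{-3}$ and $p=999000$ give $\kappa=1$. Every equilibrium then carries $19.93$ bits per symbol on each line, and FDM carries $20.93$.

\begin{coro}
Let $R^*=\sup_{R\in\cN}\min(R_1,R_2)$. If $p\to\infty$ with $\kappa>0$ fixed, then
\[
R^{\FDM}-R^*\to\log2-|\log\kappa| .
\]
For $1/2<\kappa<2$ and large $p$, both users strictly prefer FDM to every equilibrium. For $\kappa<1/2$ or $\kappa>2$ and large $p$, both strictly prefer some equilibrium to FDM.
\end{coro}
\begin{IEEEproof}
Since $h^2p=\kappa-h$, we have $h\to0$, and Theorem \ref{thm:sym} applies for large $p$. Also $L=2\log(1+hp/\kappa)=\log(p/\kappa)+o(1)$ and $R^{\FDM}=\log(2p)+o(1)$. This settles $\kappa\le1$. For $\kappa>1$, the upper bound in (C) and the rate (\ref{eq:inner}) both equal $\log(\kappa p)+o(1)$.
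\end{IEEEproof}

\section{The near-far problem and two groups of users}
\label{sec:nf}
\subsection{A strong user and a weak user}
Weak coupling also allows heavy crosstalk in one direction. Consider on its own the shared band of the bully game of \cite[Sec.~IV]{llm}, with unit noise. The weak user 1 has direct power gain $\alpha>0$ and suffers crosstalk with gain $\beta$. The strong user 2 has direct gain 1 and suffers crosstalk with gain $\gamma$. Thus
\[
\SINR_1=\frac{\alpha P_1}{1+\beta P_2},\qquad \SINR_2=\frac{P_2}{1+\gamma P_1}.
\]

\begin{claim}
If $\beta(1+\gamma P_1)\le1$, $\gamma(1+\beta P_2)\le\alpha$ and
\[
\frac{\beta\gamma}{\alpha}\prod_{i=1}^2\Big(1+\sqrt{1+1/\SINR_i}\Big)^2<1,
\]
then $\cN=\{R^{\WF}\}$.
\end{claim}
\begin{IEEEproof}
Here $\nu_1=1/\alpha$, $\nu_2=1$, $a_{12}=\beta/\alpha$ and $a_{21}=\gamma$. The first two hypotheses say that $a_{ij}F_j\le\nu_i$, which is (\ref{eq:thr}). Take $s_i=\nu_i$. Then $t_i\le\nu_i$ and $b_i\le1+1/\SINR_i$. Since $\chi_{12}\chi_{21}=\beta\gamma/\alpha$, the third hypothesis gives $B_{12}B_{21}<1$. Now apply Theorem \ref{thm:main}(c).
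\end{IEEEproof}

For $\beta<1$ the hypotheses hold for all small enough $\gamma$, however low the SINR of the weak user. No decoder then recovers any of its loss at an equilibrium. The case $\gamma=0$ corresponds to a known corner point of the capacity region (see \cite[Sec.~3.2]{pw}).

\subsection{Two groups of users}
In \cite{llm} the two players stand for two groups of lines. When the lines are treated as separate players, the dilemma can be much more severe.

\begin{theorem}
\label{thm:groups}
For every $M\ge1$ there is a weakly coupled game with $2M$ links and two bands in which every equilibrium gives each link the rate $2\log(7-1/M)$, while FDM between two groups of links gives each link $\log(72M-11)$.
\end{theorem}
\begin{IEEEproof}
Take two groups of $M$ links and unit noise. On both bands let $a_{ij}=1/(6M)$ between the groups and $a_{ij}=0$ within a group. Give each link total power $2p$, where $p=36M-6$.

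Power $p$ on each band is a water-filling equilibrium, with $F_i=6M$ and $\sum_j\chi_{ij}=1/6$. Every SINR and every nonzero INR equals $6-1/M$. So Claim \ref{cl:weak}(a) and Theorem \ref{thm:main}(c) give the equilibrium rate. If instead each group takes one band, there is no crosstalk and each link obtains $\log(1+2p)=\log(72M-11)$.
\end{IEEEproof}

\section{Conclusions}
In a weakly coupled Gaussian interference game, rate maximizing users transmit the water-filling spectra whatever codes they are allowed to use. Below the threshold $\INR=\SINR$ they also obtain exactly the water-filling rates, and for two users this threshold is exact. The prisoner's dilemma already occurs below it. On these channels better modems cannot replace an agreement between the users.

Three questions remain open. We do not know whether weak coupling can be dropped from Theorem \ref{thm:main}(c) for two users on a flat channel. For three or more users we have proved only that (\ref{eq:thr}) is sufficient. Above the threshold, apart from the segment in Theorem \ref{thm:two}, we have bounded the Nash region but have not determined it.

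\section*{Appendix A: From codes to stable sequences}
We prove Claim \ref{cl:op}. Repeating a strategy changes neither its rate nor its error probability, so any finite set of strategies may be given a common block length. Suppose that the other links send independent copies of blocks $X_j$ of length $n$. Let $c_i$ be the supremum of (\ref{eq:split}) over the admissible inputs of link $i$. It is bounded by the interference free capacity of the link. The channel of link $i$ is memoryless from block to block, which gives two standard facts \cite{gallager}.

First, let a strategy of link $i$ have rate $R$ and error probability at most $\epsilon<1/2$, and let $I$ be its mutual information per symbol. Then
\begin{equation}
\label{eq:fano}
(1-H_2(\epsilon))R\le I\le c_i ,
\end{equation}
where $H_2$ is the binary entropy in bits. The left inequality is Fano's inequality for bit errors, together with the fact that the message and the private randomness affect the output only through the input. The right inequality follows from memorylessness and the concavity of mutual information in the input law.

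Second, for any admissible block $X$, every rate below $\frac1nI(X;X+V_i+Z_i)$ is achieved with arbitrarily small error by a random codebook whose codewords consist of independent copies of $X$. If the codebook is drawn from the private randomness of the link, the transmitted signal is itself a string of independent copies of $X$.

Now take an $(\epsilon,\eta)$-equilibrium with rates $R_i$, and let $I_i=\frac1nI(X_i;Y_i)$. The second fact gives $c_i\le R_i+\eta$. With (\ref{eq:fano}),
\[
(1-H_2(\epsilon))R_i\le I_i\le c_i\le R_i+\eta .
\]
The rates are therefore bounded, and $c_i-I_i\to0$ and $I_i-R_i\to0$ as $\epsilon,\eta\to0$.

Conversely, take a $\delta$-stable profile and a small $\epsilon>0$. Let each link use a random codebook built from $X_i$, with rate within $\epsilon$ of $I_i$ and error probability at most $\epsilon$. These choices are compatible, since the law of each transmitted signal does not depend on the rate or length of its code. By (\ref{eq:fano}), no deviation achieves more than $(I_i+\delta)/(1-H_2(\epsilon))$. This is an $(\epsilon,\eta)$-equilibrium with $\eta\to0$ as $\delta,\epsilon\to0$.

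\section*{Appendix B: Proof of Claim \ref{cl:calc}}
(i) Add $G_{s'-s}$ to both sides and use (T1). For the second statement, multiply both sides of a coupling by $g$.

(ii) The triangle inequality in $L^2$ gives, on every tone,
\[
\big|\sqrt{e_A+s}-\sqrt{q+s}\big|\le d_1(A+G_s,G_{q+s})\to0 .
\]
So $e_A\to q$. Let $\Pi$ be the projection onto the tones with $q>0$. Then $A-\Pi A$ has vanishing power, and $\Pi$ does not increase distances. Hence $A+\Pi G_s\approx\Pi(A+G_s)\approx\Pi G_{q+s}$.

(iii) By (T1), $A'+A+G_s\approx A'+G_{q+s}$. So one side is $\approx G_{q+q'+s}$ if and only if the other is.

(iv) By (ii) and (\ref{eq:id}), $\limsup J_s(A)\le\sum_k\log(1+q/s)$. For a constant $\zeta>0$, fact (T4) gives
\[
\bar D(A+G_{s+\zeta}\|G_{q+s+\zeta})\le d_\zeta(A+G_s,G_{q+s})^2\to0 .
\]
By (\ref{eq:id}) and (ii), $J_s(A)\ge J_{s+\zeta}(A)\to\sum_k\log(1+q/(s+\zeta))$. Let $\zeta\to0$.

\end{document}
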